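# When Can an Almost Associative "And"-Operation Be Replaced by an Additive 2-Layer Network? For Continuous Operations, Testing Three Inputs Is Not Enough, but Testing Four Is

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every continuous t-norm can be approximated by a 2-layer network of the form $F^{-1}(F(a)+F(b))$. This fact relies on exact associativity, which an operation learned from data will rarely have. We ask whether approximate associativity suffices, and show that the answer depends on how many inputs are tested.

Three inputs are not enough. There are monotone piecewise linear "and"-operations with arbitrarily small associativity error which stay at distance at least $1/12$ from every continuous t-norm, and from every function $\rho(F(a)+G(b))$ with monotone $\rho$. Thus, the associativity equation is not Ulam stable in the class of continuous "and"-operations.

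Four inputs are enough. Suppose that a continuous "and"-operation, commutative but not necessarily monotone, gives $\delta$-close values to $(A\&B)\&(C\&D)$ and $(A\&C)\&(B\&D)$. Then, after one change of scale, a single rectified linear neuron computes all its $n$-input conjunctions with error at most $C(n-1)\delta$. The constant $C$ is absolute, and the bound is optimal up to this constant.

**Keywords:** neural networks, fuzzy logic, "and"- and "or"-operations, Hyers–Ulam stability, bisymmetry, rectified linear neurons

## 1 Formulation of the Problem

### 1.1 Associativity leads to fast computations

Alvarez et al. [4] asked which connectives of fuzzy logic can be computed by networks with very few layers. They proved that the only "and"-operation computed by one neuron is $\max(0,a+b-1)$. For other operations, they proposed the 2-layer network $F^{-1}(F(a)+F(b))$, whose first layer changes the scale of each input and whose second layer adds.

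Such networks approximate every continuous *t-norm*, i.e., every continuous, monotone, and associative "and"-operation [14]. Behind this fact are the representation theorems of Aczél [1], Mostert and Shields [13], and Ling [12].

### 1.2 In practice, associativity is only approximate

The definition of an "and"-operation in [4] includes neither associativity nor monotonicity, and its authors point out that their 2-layer result needs both. For an operation that is elicited from an expert or fitted to data, we can only expect different ways of computing the same conjunction to give close answers.

### 1.3 Natural questions

- If an "and"-operation is almost associative, is it close to a network of the above type?
- If not, is there a test with a fixed number of inputs that guarantees this, and with what accuracy?

### 1.4 What is known

These are stability questions in the sense of Ulam and Hyers [10]. Alsina and Ger [3] studied exactly associative copulas that are uniformly close to each other, and Alsina [2] studied the stability of an equation related to associativity. Przebieracz [15] proved stability for approximate flows on an interval. There, the addition of times is given in advance, while here the additive scale has to be found. Gowers and Long [9] described finite cancellative operations that are associative on a positive proportion of triples.

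For operations with a common modulus of continuity, compactness gives a positive answer to the first question, without any rate. We know of no earlier answer to either question for the class of all continuous operations.

### 1.5 What we do in this paper

For continuous operations, we answer the first question negatively (Theorem 1). We answer the second one positively, with a four-input test and a linear error bound (Theorem 2). We then show that under a Lipschitz bound, three inputs do suffice (Theorem 3), and that the bound of Theorem 2 has the right order (Theorem 4).

## 2 Definitions and the Main Results

**Definition 1** (following [4]). An *"and"-operation* is a commutative function $f:[0,1]^2\to[0,1]$ with $f(0,b)=0$ and $f(1,b)=b$. An *"or"-operation* is a commutative function $S:[0,1]^2\to[0,1]$ with $S(0,b)=b$ and $S(1,b)=1$.

**Definition 2.** The *three-input defect* and the *four-input defect* of an operation $f$ are

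$$\alpha(f)=\sup|f(f(a,b),c)-f(a,f(b,c))|,$$

$$\beta(f)=\sup|f(f(a,b),f(c,d))-f(f(a,c),f(b,d))|.$$

*Comment.* The condition $\beta(f)=0$ is known as *bisymmetry*. Taking the neutral element as $d$ and using commutativity, we get $\alpha(f)\le\beta(f)$.

**Definition 3.** An *additive 2-layer network* is a function $\rho(F(a)+G(b))$, where $F$ and $G$ are arbitrary real-valued functions and $\rho$ is monotone.

**Definition 4.** An *$n$-input formula* combines $a_1,\dots,a_n$, each used once, by $n-1$ applications of an operation, in any order and with any bracketing.

Distances between functions are uniform distances. "$L$-Lipschitz" means $L$-Lipschitz in each variable.

**Theorem 1.** *For every $\delta>0$, there is a continuous, monotone, piecewise linear "and"-operation $f$ with $\alpha(f)\le\delta$ whose distance from every additive 2-layer network, and from every continuous t-norm, is at least $1/12$.*

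**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $f$ be a continuous "and"-operation, and let $\delta>\beta(f)$. Then there is an increasing piecewise linear bijection $\varphi:[0,1]\to[0,1]$ such that, for all $n\ge2$, all $n$-input formulas $t$ built from $f$, and all inputs,*

$$\Big|\,t(a_1,\dots,a_n)-\varphi^{-1}\Big(\max\Big(0,\ \sum_{i=1}^n\varphi(a_i)-n+1\Big)\Big)\Big|\le C(n-1)\delta. \tag{1}$$

*If $f$ is $L$-Lipschitz, then $\lceil L/\delta\rceil$ linear pieces suffice for $\varphi$.*

*Comments.*

- For $n=2$, the network in (1) is a continuous t-norm. It is the one-neuron operation of [4], written in another scale.
- The case $\beta(f)=0$ gives a version of the approximation theorem of [14].
- The substitution $S(a,b)=1-f(1-a,1-b)$ preserves defects and distances. So, both theorems have equivalent forms for "or"-operations, and we prove these forms. Notation is local to each proof.

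### 2.1 Proof of Theorem 1

We will perturb addition so that it is almost associative everywhere, and much more accurately so at four special values of the sum. These four values force an additive scale to be essentially linear, and a fifth value rules a linear scale out.

Steps 1 and 2 use known ideas from combinatorics on words: Arnoux–Rauzy words [5], their palindromic prefixes [8], their unbounded imbalance, discovered by Cassaigne, Ferenczi, and Zamboni [6], and the three-period Fine–Wilf argument [7]. We prove the versions that we need. The last step is a cancellation argument of the kind used in measurement theory [16].

**Step 1: an unbalanced palindrome.** Start with three one-letter words $A_1,A_2,A_3$, made of different letters, and with the empty word $P$. *Move $i$* replaces $P$ by $A_iP$ and replaces $A_j$ by $A_iA_j$ for both $j\ne i$. Put $p=|P|$ and $\ell_j=|A_j|$.

The words $P$ and $A_jP$ are always palindromes. Indeed, if this holds before move $i$, then $A_iP=P\widetilde A_i$, where the tilde denotes reversal. After the move, the words in question are $A_iP$, $A_iP\widetilde A_i$, and $A_i(A_jP)\widetilde A_i$, which are palindromes. In particular, the old $P$ is a prefix of the new one.

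Move $i$ makes $p-\ell_i$ equal to the old value of $p$, and leaves $p-\ell_j$ unchanged for $j\ne i$. Hence always $\ell_j\le p+1$. Once all three moves have been used, $p,\ p-\ell_1,\ p-\ell_2,\ p-\ell_3$ are the lengths of four different palindromic prefixes of $P$.

Fix an integer $k>10$ and give the letters the weights $8k,-1,1$. The weight of a word is the sum of the weights of its letters. Let $z_j$ be the weight of $A_j$. Move $i$ adds $z_i$ to the other two $z_j$, and has two further properties:

- it preserves $2\cdot\mathrm{weight}(P)-z_1-z_2-z_3$, which thus equals $-8k$;
- it increases the largest weight of a prefix of $P$ by at least $\max(z_i,0)$, since for each old prefix $Q$, both $Q$ and $A_iQ$ are new prefixes.

Suppose that $(z_1,z_2,z_3)$ is a permutation of $\sigma\cdot(m,-1,1)$, where $\sigma=\pm1$. A *round* consists of $m-1$ repetitions of the move $i$ for which $z_i=-\sigma$. It produces a permutation of $-\sigma\cdot(m-2,-1,1)$.

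Perform $2k$ rounds. The first three use moves $2,1,3$. Each of the $k$ even-numbered rounds has more than $4k$ moves with $z_i=1$, so some prefix of the final $P$ has weight at least $4k^2$. At the end, $z_1+z_2+z_3=4k$, so $P$ has weight $-2k$.

From now on, $P,p,\ell_j$ have their final values. For integers $0\le x\le p$, let $g(x)$ be the weight of the prefix of length $x$, divided by $8k$. Interpolate $g$ linearly, and extend it by constants outside $[0,p]$. Then $g$ is 1-Lipschitz, $g(0)=0$, $g(p)=-1/4$, and $B:=\max|g|\ge k/2$. Put

$$W=\{p+2,\ p+2-\ell_1,\ p+2-\ell_2,\ p+2-\ell_3\}.$$

The palindromic prefixes give

$$g(x)+g(w-2-x)=g(w-2)\qquad(w\in W,\ 0\le x\le w-2). \tag{2}$$

**Step 2: the levels in $W$ are rigid.** We claim the following. Let $u$ be a function on $p+2$ consecutive points with spacing 1, and let $u(x+\ell_j)-u(x)=\kappa_j$ whenever both values are defined ($j=1,2,3$). Then $u$ is affine, with some slope $\kappa$, and $\kappa_j=\kappa\ell_j$.

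We use induction over the moves. Initially, there are two points and all $\ell_j=1$, so the claim is clear. Move $i$ adds $\ell_i$ points. The restriction of $u$ to the old points satisfies the old hypothesis, with the constants $\kappa_i$ and $\kappa_j-\kappa_i$ ($j\ne i$). So this restriction is affine, and the constants are as claimed. Since $\ell_i$ does not exceed the number of old points, each new point is an old point plus $\ell_i$. The claim follows.

Let $X=\{\frac12,\frac32,\dots,p+\frac32\}$. Let $\Gamma$ be the bipartite graph on a left and a right copy of $X$ whose edges are the pairs $(x,y)$ with $x+y\in W$. We call $x+y$ the *level* of a pair. Then:

> (R) If $u(x)+v(y)$ depends only on the level of the edge $(x,y)$, then $u$ and $v$ are affine with the same slope.

Indeed, comparing the edges $(x,y)$ and $(x+\ell_j,y)$, where $y=p+2-\ell_j-x$, shows that $u$ satisfies the hypothesis of the claim. The level $p+2$ then determines $v$.

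Also, $\Gamma$ is connected. To see this, apply (R) with $u$ and $-v$ equal to the indicators of the left and right parts of a component.

**Step 3: the perturbation.** For $x,y\ge0$, put

$$c_0(x,y)=g(x+y-2)-g(x)-g(y),\qquad c=\operatorname{sign}(c_0)\cdot\max(0,|c_0|-2).$$

The function $c$ is symmetric, bounded, piecewise linear, and 2-Lipschitz. Let

$$\Delta(x,y,z)=c(x,y)+c(x+y,z)-c(y,z)-c(x,y+z).$$

We need five properties.

(a) *If $\min(x,y)\le2$, then $c(x,y)=0$.* For $x\le2$, we have $|c_0|\le(2-x)+x=2$.

(b) *If $x+y\in W$, then $c(x,y)=0$.* By (a), we may assume that $x,y\ge2$. Then (2) gives $c_0=g(y-2)-g(y)$.

(c) *If $x+y+z=w\in W$, then $\Delta=0$.* By (b), we need $c(x,y)=c(y,z)$. If $x,y,z\le w-2$, then by (2), both values of $c_0$ equal $g(w-2)-g(x)-g(y)-g(z)$. Otherwise, two of the three numbers are below 2, and (a) applies.

(d) *Always $|\Delta|\le16$.* The function $c$ is within 4 of $g(x+y)-g(x)-g(y)$, for which the corresponding expression $\Delta$ vanishes.

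(e) *There is $s\in X$ with $2s\le p+1$ and $H:=|c(s,s)|\ge k/2-5$.* By (2) with $w=p+2$, some integer $x\in[0,p/2]$ has $|g(x)|\ge B-\frac14$. Then $|g(2x)-2g(x)|\ge B-\frac12$, and we take $s=x+\frac12$.

Put $w_*=2s$. By (b) and (e), $w_*\notin W$.

**Step 4: the operation.** We now let $\eta>0$ tend to 0. The constants in $O(\cdot)$ may depend on $k$. The operation

$$x\oplus y=x+y+\eta\,c(x,y)$$

is commutative, has neutral element 0, and is increasing for $\eta<1/2$. Let $R=p+3$. Let $r$ be the ramp that equals 0 on $(-\infty,-1]$, equals 1 on $[1,\infty)$, and is linear in between. Put

$$\lambda_w=\eta^{3/2}\quad(w\in W),\qquad \lambda_{w_*}=\eta H/4,$$

$$h(x)=\frac16\Big(\frac xR+\sum_{w\in W\cup\{w_*\}}r\Big(\frac{x-w}{\lambda_w}\Big)\Big).$$

For small $\eta$, $h$ is an increasing bijection from $[0,R]$ to $[0,1]$. Hence

$$S(h(x),h(y))=h(\min(R,x\oplus y))$$

defines a continuous, monotone, piecewise linear "or"-operation.

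Let us estimate $\alpha(S)$. Since $x\oplus y\ge\max(x,y)$, truncation at $R$ can be postponed to the end of a computation. Both $(x\oplus y)\oplus z$ and $x\oplus(y\oplus z)$ equal $x+y+z+O(\eta)$, and their difference is $\eta\Delta+O(\eta^2)$. The terms of $6h$ contribute as follows.

- The linear term contributes $O(\eta)$.
- The ramp at $w\in W$ contributes only if $x+y+z=w+O(\eta)$. In this case, $\Delta=O(\eta)$ by (c) and the Lipschitz property. So the contribution is $O(\eta^2/\lambda_w)=O(\eta^{1/2})$.
- By (d), the ramp at $w_*$ contributes at most $32/H+O(\eta)$.

Thus, $\alpha(S)\le6/H$ for small $\eta$. We choose $k$ so large that $6/H\le\delta$.

**Step 5: a cycle.** The pairs $(s,s)$ and $(\frac12,2s-\frac12)$ lie in $X\times X$ and have level $w_*$. By (a) and (e), we can name them $e_+$ and $e_-$ so that $c(e_+)-c(e_-)=H$.

Consider the linear equations $u(x)+v(y)-\tau_{x+y}=0$, one for each edge of $\Gamma$, in the unknowns $u,v,\tau$. By (R), they imply that $u(x)+v(y)$ has the same value at $e_+$ and at $e_-$. This consequence is therefore a rational linear combination of the equations. Clearing denominators, we get integer weights on the edges of $\Gamma$, and weights $N\ge1$ on $e_+$ and $-N$ on $e_-$, which sum to zero at each vertex and at each level.

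Replace a pair of weight $m$ by $|m|$ arcs, directed from left to right if $m>0$ and from right to left if $m<0$. Add two opposite arcs for each edge of $\Gamma$. The resulting directed graph is connected, and each vertex has equal in-degree and out-degree.

So it has an Euler circuit $x_1,\dots,x_{2M},x_{2M+1}=x_1$, starting on the left. Put $w_j=x_j+x_{j+1}$ and $c_j=c(x_j,x_{j+1})$. Each level occurs equally often for odd and for even $j$, and $w_*$ occurs $2N$ times in total. By (b),

$$\sum_j(-1)^{j+1}c_j=NH.$$

The circuit does not depend on $\eta$.

**Step 6: no additive network is close.** Choose numbers $m_j>0$ with sum $NH$ such that $m_j=H/3$ whenever $w_j=w_*$. The cyclic system

$$\xi_j+\xi_{j+1}=(-1)^{j+1}m_j-c_j$$

is solvable, because the alternating sum of its right-hand sides is zero. For $y_j=x_j+\eta\xi_j$, we get

$$y_j\oplus y_{j+1}=w_j+(-1)^{j+1}\eta m_j+O(\eta^2).$$

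For small $\eta$, all $y_j$ lie in $(0,R)$, and this value is above $w_j+\lambda_{w_j}$ for odd $j$ and below $w_j-\lambda_{w_j}$ for even $j$. Put $a_j=h(y_j)$. If $i$ is odd, $j$ is even, and $w_i=w_j$, then

$$S(a_i,a_{i+1})-S(a_{j+1},a_j)\ge1/6.$$

Suppose that $\rho(F(a)+G(b))$ is at distance less than $1/12$ from $S$. Changing signs if necessary, we may assume that $\rho$ is nondecreasing. For such $i$ and $j$, it follows that

$$F(a_i)+G(a_{i+1})>F(a_{j+1})+G(a_j).$$

Match the odd indices with even indices of the same level, and add these inequalities. Both sides become $\sum_{i\text{ odd}}F(a_i)+\sum_{j\text{ even}}G(a_j)$, a contradiction.

Finally, every continuous t-norm is a uniform limit of additive 2-layer networks, e.g., by Theorem 2, whose proof is independent of this one. So the same lower bound holds for continuous t-norms. ∎

### 2.2 Proof of Theorem 2

We will construct an almost additive scale on each interval $[0,c]$ and then combine these scales. Averaging over translations is a classical tool in stability problems; see, e.g., [11]. Here, no invariant measure is available, so we use a Doeblin-type overlap argument, as for Markov chains. In this proof, all constants in $O(\cdot)$ are absolute.

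**Step 1: reduction to two inputs.** For a commutative operation $\oplus$ with neutral element 0 and four-input defect at most $\delta$, define

$$d(x,y)=\sup_w|x\oplus w-y\oplus w|.$$

This is a metric, $d(x,y)\ge|x-y|$, and

$$d(x\oplus t,y\oplus t)\le d(x,y)+2\delta,\qquad d((x\oplus y)\oplus z,(x\oplus z)\oplus y)\le3\delta. \tag{3}$$

For the first inequality, move the brackets to $t\oplus w$. For the second, move them to $z\oplus w$, exchange $y$ and $z$, and move them back. Each change costs at most $\delta$.

Let $S$ be our "or"-operation, and let $d_S$ be its metric. Suppose that an operation $U$ satisfies $d_S(U(x,y),S(x,y))\le\kappa$ for all $x,y$. By (3) and induction, the values $t_U$ and $t_S$ of an $n$-input formula satisfy

$$d_S(t_U,t_S)\le(n-1)(\kappa+4\delta). \tag{4}$$

So it suffices to achieve $\kappa=O(\delta)$ with

$$U(x,y)=F^{-1}\big(\min(F(x)+F(y),F(1))\big), \tag{5}$$

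where $F$ is continuous, strictly increasing, and piecewise linear, and $F(0)=0$. Then (1) holds with $\varphi(a)=1-F(1-a)/F(1)$.

**Step 2: reduction to monotone operations.** In this step, write $x\vee y=S(x,y)$. By continuity, every $x'\ge x$ has the form $x\vee v$.

First, $x\vee y\ge x-\delta$. Indeed, if $x\vee y<x$, then, since $0\vee y\ge0$, there is $u\le x$ with $u\vee y=u$. Writing $x=u\vee v$, we get $x\vee y\ge(u\vee y)\vee v-\delta=x-\delta$.

Hence, for $x'=x\vee v$, we have $x'\vee w\ge(x\vee w)\vee v-\delta\ge x\vee w-2\delta$. Moving brackets, we conclude that

$$(x'\vee y')\vee w\ge(x\vee y)\vee w-8\delta\qquad(x'\ge x,\ y'\ge y).$$

Put $m(x,y)=\min\{x'\vee y':x'\ge x,\ y'\ge y\}$ and $S_1(x,y)=\max(x,y,m(x,y))$. This is a continuous monotone "or"-operation, and it is $L$-Lipschitz if $S$ is.

Since $S_1\ge m$, we have $S_1(x,y)\vee w\ge(x\vee y)\vee w-10\delta$. On the other hand, each of $x\vee w$, $y\vee w$, and $m(x,y)\vee w$ is at most $(x\vee y)\vee w+2\delta$. Thus,

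$$d_S(S_1(x,y),S(x,y))\le10\delta.$$

Consequently, $d_S\le d_{S_1}+20\delta$, and (4) gives $\beta(S_1)\le85\delta$. Replacing $S$ by $S_1$ and $\delta$ by $86\delta$, we may assume that $S$ is monotone.

**Step 3: a local unit of length.** For $x,y\ge0$, put $\bar x=\min(x,1)$ and

$$x\oplus y=S(\bar x,\bar y)+\eta\,\bar x\bar y+(x-\bar x)+(y-\bar y).$$

For $\eta=0$, this operation is uniformly continuous and has four-input defect $\beta(S)<\delta$. Fix $\eta>0$ so small that the defect is still at most $\delta$, and that, for inputs in $[0,1]$, two- and three-input formulas for $\oplus$ and $S$ differ by at most $\delta$.

Now $\oplus$ is strictly increasing, with neutral element 0. Every $z\ge x$ is uniquely of the form $x\oplus y$. From now on, $d$ is the metric of $\oplus$. By monotonicity, shrinking an interval does not increase the $d$-distance between its endpoints.

For $c>0$, put $\|g\|_c=\sup_{u\ge c}(u\oplus g-u)$. As a function of $g$, this is continuous, nondecreasing, and unbounded, and it vanishes at 0. It is nonincreasing in $c$. Moving brackets gives

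$$\|g\oplus h\|_c\le\|g\|_c+\|h\|_c+\delta,\qquad \big|d(c,c\oplus g)-\|g\|_c\big|\le\delta. \tag{6}$$

Fix $c>0$, choose $e>0$ with $\|e\|_c=8\delta$, and put $Tx=x\oplus e$. By (6),

$$d(u,Tu)\ge7\delta\qquad(0\le u\le c). \tag{7}$$

Call two points of $[0,c]$ *adjacent* if the larger is at most $T$ of the smaller. By (7), points of $[0,c]$ at $d$-distance at most $6\delta$ are adjacent. We also have

$$\min(c,(Tx)\oplus t)\le T^2(x\oplus t), \tag{8}$$

$$\min(c,T(x\oplus t))\le(T^2x)\oplus t, \tag{9}$$

$$x\oplus t\le c\ \text{ and }\ d(x\oplus t,y\oplus t)\le3\delta\quad\Longrightarrow\quad y\le Tx. \tag{10}$$

To prove these, put $u=(Tx)\oplus t$ and $v=T(x\oplus t)$, so that $d(u,v)\le3\delta$ by (3).

- For (8): either $v>c$, or $u\le Tv$ by (7).
- If (9) fails, then $u'=(T^2x)\oplus t$ satisfies $u<u'<\min(c,v)$. So $d(u,Tu)\le d(u,u')+d(u',Tu)\le6\delta$, contradicting (7).
- If (10) fails, then $d(x\oplus t,u)\le3\delta$. So $d(x\oplus t,v)\le6\delta$, again contradicting (7).

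**Step 4: an almost additive scale on $[0,c]$.** Define $p$ by $(p\oplus p)\oplus p=c$. The points $t_i=T^i0$ tend to infinity, since $T$ has no fixed point. Let $N\ge1$ be the first index with $t_N\ge p$.

**Lemma.** *There is a continuous nondecreasing function $V$ on $[0,c]$, with $V(0)=0$, $V(p)=1$, and $V(c)=3$, such that $E(x,y):=V(x\oplus y)-V(x)-V(y)$ satisfies $|E(x,y)|\le5000/N$ whenever $x\oplus y\le c$.*

*Proof.* We write $\operatorname{avg}$ for the average over the indices $0,\dots,N-1$. For $y\le p$, put $y_i=y\oplus t_i$. For $i<N$, these points are below $p\oplus p$. By (8) and (9),

$$\min(c,y_{i+1})\le T^2y_i,\qquad\text{and}\qquad T^2y_i\le y_{i+4}\ \text{ if }i+4<N. \tag{11}$$

*Construction.* Consider the continuous nondecreasing functions $V$ on $[0,p]$ with $V(0)=0$ and $V(p)=1$. Extend each of them to $[0,c]$ by $V(x\oplus p)=V(x)+1$. The formula

$$(\mathcal PV)(y)=\operatorname{avg}_i\,[V(y_i)-V(t_i)]\qquad(y\le p)$$

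defines an affine map of this convex class into itself.

For adjacent $u\le v\le p$, (8) and (11) give $v_i\le T^2u_i\le u_{i+4}$ when $i+4<N$. The remaining values $V(v_i)$, at most four in number, do not exceed 2. Hence $\mathcal PV(v)-\mathcal PV(u)\le8/N$.

Take any $V_0$ in the class, and put $V=\frac1N\sum_{k=1}^N\mathcal P^kV_0$. On $[0,p]$, we have $|\mathcal PV-V|\le1/N$, and $V$ changes by at most $8/N$ between adjacent points.

By (9), if $u\oplus p\le v\oplus p$ are adjacent, then $v\le T^2u$. So the corresponding bounds on $[p,p\oplus p]$ and $[p\oplus p,c]$ are $16/N$ and $32/N$. Therefore, $V$ changes by at most $\varepsilon:=56/N$ between any two adjacent points.

*The error is almost periodic.* Let $x\oplus(y\oplus p)=u\oplus p\le c$. By (3) and (10), applied to the smaller of $u$ and $x\oplus y$, these two points are adjacent. Hence

$$|E(x,y\oplus p)-E(x,y)|=|V(u)-V(x\oplus y)|\le\varepsilon. \tag{12}$$

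*The error almost equals its average.* For $z\le p$, we have $|\operatorname{avg}_iE(z,t_i)|=|\mathcal PV(z)-V(z)|\le\varepsilon$. By (12), this average is at most $2\varepsilon$ in absolute value for $z\le p\oplus p$. For $x,y,t\le p$,

$$E(x,y)+E(x\oplus y,t)-E(y,t)-E(x,y\oplus t)=V((x\oplus y)\oplus t)-V(x\oplus(y\oplus t)),$$

and the two arguments on the right are adjacent. Fix $x\le p$ and put $\psi(y)=E(x,y)$ for $y\le p\oplus p$. Averaging over $t=t_i$ gives

$$|\psi(y)-\operatorname{avg}_i\psi(y_i)|\le4\varepsilon\qquad(y\le p). \tag{13}$$

By (8) and the monotonicity of $V$, the function $\psi$ changes by at most $2\varepsilon$ between adjacent points.

*All these averages overlap.* Fix $y\le p$. For $j<N$, put $s_j=t_j$ if $t_j\ge y$, and $s_j=t_j\oplus p$ otherwise. Then $s_j\in[y,y\oplus p)$, so $s_j\in[y_i,y_{i+1})$ for some $i=i(j)<N$. By (11), $s_j\in[y_i,T^2y_i)$. Together with (12), this gives

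$$|\psi(t_j)-\psi(y_{i(j)})|\le5\varepsilon.$$

An interval $[y_i,T^2y_i)$ contains at most two points $t_j$ and, by (11), at most four points $p\oplus t_j$ with $j<N$. So each $i$ arises from at most six indices $j$.

Let $M_+$ and $M_-$ be the maximum and the minimum of $\psi$ on $[0,p]$, and take $y$ with $\psi(y)=M_+$. The numbers $M_++\varepsilon-\psi(y_i)$ are nonnegative by (12), and their average is at most $5\varepsilon$ by (13). Therefore,

$$\operatorname{avg}_j\,[M_++\varepsilon-\psi(t_j)]\le6\cdot5\varepsilon+5\varepsilon=35\varepsilon.$$

In the same way, $\operatorname{avg}_j[\psi(t_j)-M_-+\varepsilon]\le35\varepsilon$. Adding, we get $M_+-M_-\le68\varepsilon$.

Since $\psi(0)=0$, we have $|E|\le68\varepsilon$ on $[0,p]^2$. At most four applications of (12) give $|E|\le72\varepsilon<5000/N$ whenever $x\oplus y\le c$. This proves the lemma.

**Step 5: comparing the local scales.** Define $q_k$ for all integers $k$ by $q_0=1$ and $q_{k+1}=q_k\oplus q_k$. Doubling has no positive fixed point, so this sequence increases from 0 to infinity. For $q_m\le c<q_{m+1}$, we have $q_m>p$, and thus $1\le V(q_m)\le3$. Put

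$$G_c=\frac{2^mV}{V(q_m)},\qquad r_0(c)=\frac{5000\cdot2^m}{N},\qquad r(c)=\sup_{0<b\le c}r_0(b).$$

The function $r$ is finite, positive, and nondecreasing, and it tends to 0 as $c\to0$. We claim that, for an absolute constant $K_0$:

$$|G_c(x\oplus y)-G_c(x)-G_c(y)|\le r_0(c)\qquad(x\oplus y\le c), \tag{14}$$

$$|G_c(q_k)-2^k|\le r_0(c)\qquad(q_k\le c), \tag{15}$$

$$|G_b(x)-G_c(x)|\le30\,r(c)\qquad(x\le b\le c), \tag{16}$$

$$\|q_k\|_c\le K_0\delta\qquad(2^k\le200\,r(c)). \tag{17}$$

Inequality (14) follows from the lemma. Inequality (15) follows from (14) by downward induction from $k=m$.

For (16), we use Hyers's doubling argument [10]. Put $D=G_b-G_c$ and $r=r(c)$, and let $q_k\le b<q_{k+1}$. On $[0,b]$, the function $D$ is additive up to $2r$, and $|D(q_{k-1})|\le2r$. Let $M$ be the maximum of $|D|$ on $[0,q_{k-1}]$. For $x$ in this interval, $x\oplus x$ either lies in it or equals $u\oplus q_{k-1}$ with $u$ in it. So $2M\le M+6r$, i.e., $M\le6r$. Doubling twice, we get $|D|\le14r$ on $[0,q_k]$ and $|D|\le30r$ on $[0,b]$.

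For (17), choose $b\le c$ with $r_0(b)\ge r(c)/2$, and let $T,t_i,p,N,m$ now refer to $b$. By (6), $\|t_i\|_b\le9i\delta$. It suffices to find one $k$ with

$$2^k\ge r_0(b)/5000\qquad\text{and}\qquad\|q_k\|_b=O(\delta),$$

since (17) then follows from a bounded number of doublings in (6). Put $J=10^5$.

- If $N\le J$, take $k=m$. This works because $q_m\le(p\oplus p)\oplus p$ and $p\le t_J$.
- If $N>J$, take $k$ with $r_0(b)/2<2^k\le r_0(b)$, so that $k\le m$. We show that $q_k<t_{2J}$. Otherwise, (9) gives $x\oplus q_k\ge\min(b,T^Jx)$ for all $x$. Starting from 0, we then reach or pass $p$ after at most $\lceil N/J\rceil\le2N/J$ additions of $q_k$. By (14) and (15), each addition increases $G_b(\min(\cdot,p))$ by at most $3r_0(b)$. Hence $2^m/3\le G_b(p)\le6Nr_0(b)/J=0.3\cdot2^m$, a contradiction.

**Step 6: one scale for all levels.** Define

$$\Phi(x)=\inf_{c\ge x,\ c>0}\,[G_c(x)+32\,r(c)].$$

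This function is nondecreasing, $\Phi(0)=0$, and $\Phi(x)>0$ for $x>0$. By (16),

$$G_c(x)-30\,r(c)\le\Phi(x)\le G_c(x)+32\,r(c)\qquad(x\le c). \tag{18}$$

Put $K=K_0+4$, and write $u\ll v$ if $u<v$ and $d(u,v)>K\delta$. We claim that

$$x\oplus y\ll z\ \Longrightarrow\ \Phi(x)+\Phi(y)<\Phi(z), \tag{19}$$

$$z\ll x\oplus y\ \Longrightarrow\ \Phi(z)<\Phi(x)+\Phi(y). \tag{20}$$

Let $c=\min(z,x\oplus y)$. Both claims are clear if $c=0$. Otherwise, choose $k$ with $100\,r(c)<2^k\le200\,r(c)$. By (6) and (17), $d(c,c\oplus q_k)\le(K_0+1)\delta$.

In the case of (19), we thus have $z>c\oplus q_k$. For every $c'\ge z$, (14)–(16) give

$$G_{c'}(z)\ge G_{c'}(c)+G_{c'}(q_k)-r(c')\ge G_c(c)+2^k-32\,r(c').$$

So $\Phi(z)\ge G_c(c)+2^k$. By (14) and (18), $\Phi(x)+\Phi(y)\le G_c(c)+65\,r(c)$, which is smaller.

In the case of (20), we have $c=z$, and we may assume that $x\ge y$. If $y=0$, apply (19) to $z\oplus0\ll x$. If $y>0$ and $x\ge c$, the claim is clear.

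In the remaining case, $y\le x<c$. Write $c=x'\oplus y$ and $x=x'\oplus h$. By (3), $d(x\oplus y,c\oplus h)\le3\delta$. So $d(c,c\oplus h)>(K_0+1)\delta$, and therefore $q_k<h\le x$. Now (14) and (15) give

$$G_c(x)+G_c(y)\ge G_c(c)+2^k-3\,r(c).$$

By (18), $\Phi(x)+\Phi(y)\ge G_c(c)+2^k-63\,r(c)>\Phi(c)$, which proves (20).

**Step 7: a piecewise linear scale.** Choose a finite grid in $[0,1]$, containing 0 and 1, whose neighboring points are at $d_S$-distance at most $\delta$. In the Lipschitz case, $\lceil L/\delta\rceil$ equal cells suffice.

On the grid, put $F(x)=\Phi(x)+\gamma x$, with $\gamma>0$ so small that the finitely many strict inequalities (19) and (20) for grid points remain true. Interpolate linearly, and define $U$ by (5).

Let $z=U(x,y)$, and let the superscripts $+$ and $-$ denote rounding up and down to the grid. Since $F(z^-)\le F(x^+)+F(y^+)$, (19) excludes $x^+\oplus y^+\ll z^-$. So, for all $w$,

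$$z^-\oplus w\le(x^+\oplus y^+)\oplus w+K\delta.$$

For $w\in[0,1]$, returning to $S$ costs $2\delta$. By (3), removing the rounding costs at most $7\delta$. Thus,

$$S(z,w)\le S(S(x,y),w)+(K+9)\delta.$$

If $z<1$, then $F(z^+)\ge F(x^-)+F(y^-)$, and (20) similarly gives $S(S(x,y),w)\le S(z,w)+(K+9)\delta$. If $z=1$, this inequality is trivial.

So $d_S(U(x,y),S(x,y))\le(K+9)\delta$, as required in Step 1. ∎

## 3 Lipschitz Operations and the Auxiliary Results

### 3.1 When are three inputs sufficient?

**Theorem 3.** *If $f$ is an $L$-Lipschitz "and"-operation, then its distance $D$ from the set of continuous t-norms satisfies*

$$\frac{\alpha(f)}{2L+2}\le D\le C(L+2)\,\alpha(f).$$

*Comment.* By Theorem 1, the factor in the upper bound cannot be made independent of $L$.

### 3.2 Can a more complex network be more accurate?

By a *symmetric function*, we mean one that does not depend on the order of its inputs. The next result shows that, up to a constant factor, no symmetric function has a better guarantee than (1), whatever the depth and size of the network that computes it.

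**Theorem 4.**

*(i) For every "and"-operation $f$, every symmetric function is at distance at least $\beta(f)/2$ from $f(f(a,b),f(c,d))$.*

*(ii) For every $n\ge4$, there are continuous monotone "and"-operations $f$, with arbitrarily small $\beta(f)>0$, such that every function of $n$ variables is at distance at least $(\lfloor n/2\rfloor-1)\beta(f)/6$ from some $n$-input formula.*

### 3.3 Proof of Theorems 3 and 4

Write $ab$ for $f(a,b)$. In the chain

$$(ab)(cd),\quad((ab)c)d,\quad((ac)b)d,\quad(ac)(bd),$$

consecutive terms differ by at most $\alpha(f)$, $L\alpha(f)$, and $\alpha(f)$. So $\beta(f)\le(L+2)\alpha(f)$, and Theorem 2 gives the upper bound in Theorem 3. If $f$ is within $\varepsilon$ of a t-norm, then each three-input formula for $f$ is within $(L+1)\varepsilon$ of the same formula for the t-norm. This gives the lower bound.

Part (i) of Theorem 4 follows by exchanging $b$ and $c$. For (ii), take $u=1/(2n)$ and $0<\eta\le u$, and consider the monotone "or"-operation

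$$S(x,y)=\min\big(1,\ x+y+\tfrac12\max(0,\ \eta-|x-u|-|y-u|)\big).$$

If four inputs have sum $\sigma$, then each formula in these inputs lies between $\min(1,\sigma)$ and $\min(1,\sigma+3\eta/2)$. So $\beta(S)\le3\eta/2$.

Now let all $n$ inputs equal $u$. Adding them one at a time gives $1/2+\eta/2$. Combining them in pairs first gives $1/2+\lfloor n/2\rfloor\eta/2$. These values differ, so $\beta(S)>0$. Every number is at least half of their difference away from one of them. ∎

### 3.4 Remaining open problems

The best factor in the upper bound of Theorem 3 tends to infinity with $L$, at most linearly. What is its true rate of growth?

Our constant $C$ is very large, and we have not tried to optimize it. What is its best value?

Theorem 1 concerns the distance from continuous t-norms. Can its operations also be kept away from all discontinuous t-norms?

## 4 Conclusions

For continuous "and"-operations, exact associativity and exact bisymmetry are equivalent, but their approximate versions are not. An operation can be associative to any prescribed accuracy and still be far from all continuous t-norms and all additive 2-layer networks. Approximate agreement on four inputs, in contrast, forces every conjunction to be close to one rectified linear neuron in a suitable scale, with an error proportional to the defect and to the number of inputs. So, for a continuous learned operation with no known bound on its steepness, the four-input defect is the quantity to check before replacing it with the fast network proposed in [4].
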